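# Learning and Betweenness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which continuous, strictly monotone preferences over money lotteries can describe the long run choices of an individual who observes only her own payoffs. Her choice probabilities and her memory are updated continuously and in small steps. Her proportional response to payoffs does not shrink, and her memory is either stable or finite dimensional and smooth. A preference is learned if, with high probability, she converges to its best actions in a time of the order of the inverse step size. The preferences that first-order monotone processes of this kind learn on every payoff range are exactly those satisfying betweenness, and one aspiration level is all the memory required. Without memory, exactly the expected utility preferences are learned. Without first-order monotonicity, convexity is necessary, and it is sufficient for preferences with continuous supporting utilities. In particular, none of these processes learns mean-variance preferences or inverse-S probability weighting.

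## 1 Introduction

A theory of choice under risk is often defended as a description of what people come to do with experience. This raises a question that goes back at least to Simon (1956): which theories can be defended in this way? Oyarzun and Sarin (2013), henceforth OS, show that expected utility can. For every continuous Bernoulli function they construct a learning process that, when slowed down, converges with high probability to the actions that maximize its expectation. They leave open what else such processes can converge to. If the answer were "anything," learning would give no support to expected utility or to any other theory.

We give an exact answer for a broad class of processes. The individual chooses at random among finitely many actions and observes only the money she receives. Besides her choice probabilities she carries a memory, which may record aspiration levels, moments, or an estimate of the entire payoff distribution of every action. Probabilities and memory are updated continuously and slowed down together. We impose the non-shrinking condition of OS: the proportional response of choice probabilities to payoffs does not vanish as the individual becomes committed to an action. We also require the memory to be either stable, in which case it may be infinite dimensional, or smooth and finite dimensional, in which case it may cycle or be chaotic. We call such processes *regular*.

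A process *learns* a preference if, in every environment and from every state that gives the best actions positive probability, its slow versions converge to those actions with high probability. We also ask that the time needed be of the order of the inverse step size. All preferences are assumed continuous and strictly monotone.

Our main result (Proposition 1) concerns the *first-order monotone* processes of OS, which are never expected to move probability away from first-order dominant actions. A preference is learned on every payoff range by a regular process of this kind if and only if it satisfies *betweenness*, the weakening of independence studied by Dekel (1986) and Chew (1989). One number of memory suffices for all these preferences, and further memory adds none. If the process is also monotonically risk averse, we obtain exactly the risk averse betweenness preferences.

The restriction comes from the way alternatives are sampled. Suppose the individual nearly always chooses an action with distribution $F$. Her memory is then shaped by $F$ alone, possibly in a very nonlinear way. An alternative with distribution $G$ is tried too rarely to move that memory, so its probability grows at a rate that is affine in $G$. First-order monotonicity makes this rate zero when $G=F$. Mixing $G$ with $F$ therefore rescales the rate without changing its sign. If the sign always agrees with a preference, that preference satisfies betweenness.

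Two other classical axioms arise in the same way. Regular processes without memory learn exactly the expected utility preferences (Proposition 2), which gives a converse to the result of OS. If first-order monotonicity is dropped, every learned preference is still convex, and every convex preference with continuous supporting utilities is learned (Proposition 3). Thus no regular process learns mean-variance preferences, or rank-dependent preferences with inverse-S weighting. Finally, for stable first-order monotone processes, convexity remains necessary with no limit on time, and violating betweenness takes exponential time (Proposition 4).

Earlier work mostly starts from a model and derives its attitude to risk. March (1996), Denrell (2007), and Haupt and Narayanan (2024) do so for models that avoid actions after bad draws. Börgers, Morales and Sarin (2004) and OS characterize classes of rules by their behavior over one period. Closest to our sufficiency argument are Mihatsch and Neuneier (2002), Shen et al. (2014) and especially Beggs (2022), in which learning relative to an adjusting reference point leads to implicitly defined, recursive valuations. Our aspiration level follows a recursion of that familiar kind. Our contributions are the necessity results, for memories of any dimension, and matching constructions that converge even though inferior actions are eventually never tried.

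It is known that a scalar defined by one linear estimating equation has convex level sets (see Gneiting, 2011). This does not explain our result, since two equations already identify the mean and the variance. Indeed, bandit algorithms that keep returning to inferior actions do learn mean-variance and other nonlinear criteria (Cassel, Mannor and Zeevi, 2018).

Our method is borrowed from the analysis of invasion in ecology. We use average Lyapunov functions (Hofbauer and Sigmund, 1998), and our treatment of smooth memory by invariant measures and stable manifolds follows Schreiber (2000). Metz, Mylius and Diekmann (2008) ask the related question of when invasion is governed by an optimization principle.

## 2 Framework

Fix an open interval $Y$ of money amounts. A *lottery* is a distribution with compact support in $Y$. A *payoff range* is a nondegenerate interval $X=[x_{\min},x_{\max}]\subset Y$, and $\Delta(X)$ is the set of lotteries on $X$ with the weak topology. The lottery $\delta_x$ pays $x$ for sure. We call $\delta_{x_{\min}}$ and $\delta_{x_{\max}}$ the *extreme* lotteries.

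A *preference* $\succsim$ is a complete and transitive relation on lotteries that is continuous on each $\Delta(X)$ and strictly increasing in first-order stochastic dominance. It satisfies *betweenness* if, for all $\lambda\in(0,1)$, $F\succ G$ implies $F\succ\lambda F+(1-\lambda)G\succ G$, and $F\sim G$ implies $F\sim\lambda F+(1-\lambda)G$. It is *convex* if its upper contour sets are convex. It is *risk averse* if every lottery is weakly preferred to its mean preserving spreads.

Fix a finite set $A$ of at least two actions and a payoff range $X$. An *environment* assigns a lottery $F_a\in\Delta(X)$ to each action, and payoffs are drawn independently over time. The individual's *state* is $s=(p,z)\in S:=\Delta(A)\times M$. She chooses $a$ with probability $p_a$. Her *memory* $z$ lies in a nonempty compact convex subset $M$ of a Hilbert space. We write $e_a$ for the vector $p$ with $p_a=1$.

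A *learning process* is a map $\pi=(L,m):S\times A\times X\to S$. If $a$ is chosen and pays $x$, the new probabilities are $L(s,a,x)$ and the new memory is $m(s,a,x)$. When $a$ is chosen for sure and has distribution $F$, the expected change in memory is
$$g_{a,F}(z):=\int m((e_a,z),a,x)\,dF(x)-z .$$
Let $Z_{a,F}$ denote the set of zeros of $g_{a,F}$.

**Definition 1** *A learning process is* regular *if it satisfies the following conditions.*

*(i) For all $b\neq a$,*
$$L_b(s,a,x)=p_b\,(1-u_{ab}(s,x)), \tag{1}$$
*where $u_{ab}:S\times X\to\mathbb R$ is continuous and strictly increasing in $x$.*

*(ii) The map $m$ is continuous, and is Lipschitz in $p$ uniformly in its other arguments.*

*(iii) The process is stable or smooth, in the following sense.*

- *It is* stable *if, for all $a$, $F$ and $z^*\in Z_{a,F}$, there is a function $W$ with Lipschitz gradient such that $W(z^*)=0$, $W>0$ on $M\setminus\{z^*\}$, and $\langle\nabla W,g_{a,F}\rangle<0$ on $M\setminus Z_{a,F}$.*
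- *It is* smooth *if $M\subset\mathbb R^d$, $m$ takes values in the interior of $M$, and $m$ and the $u_{ab}$ extend to a neighborhood of $S$ so that they and their first two derivatives in $s$ are continuous in $(s,x)$.*

The number $u_{ab}(s,x)$ is the fraction of the probability of $b$ that is transferred to $a$. Given continuity and compactness, its strict monotonicity is equivalent to the non-shrinking condition in the form OS use for first-order dominance (their Proposition 4).

Stability says that memory settles down if one action is chosen forever. It holds whenever $z\mapsto z+g_{a,F}(z)$ is nonexpansive, because $W=\|z-z^*\|^2$ then gives $\langle\nabla W,g_{a,F}\rangle\le-\|g_{a,F}\|^2$. This covers running averages of continuous functions of payoffs, whether pooled or kept separately for each action. A process is *memoryless* if $M$ is a single point, in which case stability is automatic.

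We recall three properties from OS, and require each at every state. A process is *impartial* if the expected change in $p$ is zero whenever all actions have the same distribution. It is *first-order monotone* (*monotonically risk averse*) if, in every environment, the total probability of the actions that first-order (second-order) dominate all others is not expected to fall. Second-order dominance here compares lotteries with equal means. By Propositions 1 and 2 of OS, a regular process is first-order monotone if and only if it is impartial. It is monotonically risk averse if and only if, in addition, every $u_{ab}(s,\cdot)$ is concave.

The *slow version* with step $\theta\in(0,1]$ moves from $s$ to $(1-\theta)s+\theta\pi(s,a,x)$. This is a slow version in the sense of OS in which memory is slowed as well. Given a preference and an environment, let $A^*$ be the set of most preferred actions and $q_t$ their total probability in period $t$. Let $\tau_\varepsilon$ be the first period in which $q_t\ge1-\varepsilon$.

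**Definition 2** *A process* learns *$\succsim$ on $X$ if, in every environment and from every initial state with $q_0>0$,*

*(L1) $\Pr\{q_t\to1\}\to1$ as $\theta\to0$, and*

*(L2) $\lim_{T\to\infty}\limsup_{\theta\to0}\Pr\{\tau_\varepsilon>T/\theta\}=0$ for every $\varepsilon>0$.*

Condition (L1) is the criterion in Proposition 5 of OS. Since probabilities move by at most $\theta$ per period, (L2) asks for the fastest possible order of time. Subsection 3.4 studies what remains without it.

## 3 The Long Run

### 3.1 Preliminaries

Fix a regular process and two actions $a\ne b$. Let $a$ pay according to $F$, let $b$ pay according to $G$, and let all other actions pay $x_{\min}$. Consider states with $p_a+p_b=1$, a set that by (1) is never left. Write such a state as $(y,z)$ with $y=p_b$, put $g=g_{a,F}$, and define
$$R(y,z):=\int u_{ba}(s,x)\,dG(x)-\int u_{ab}(s,x)\,dF(x).$$
With $\Delta$ denoting a change over one period,
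$$E[\Delta y\mid s]=\theta y(1-y)R(y,z),\qquad E[\Delta z\mid s]=\theta\,(g(z)+O(y)). \tag{2}$$

Let $\mathcal M(F)$ be the set of point masses on $Z_{a,F}$ if the process is stable. Otherwise let it be the set of invariant probability measures of $\dot z=g(z)$ on $M$. This set is compact, and it is nonempty by the theorems of Schauder and of Krylov and Bogolyubov, respectively. It does not depend on $G$. The *invasion rate* of $G$ against $F$ is
$$I(G|F):=\min_{\mu\in\mathcal M(F)}\int R(0,z)\,d\mu(z).$$
As a function of $G$, it is concave, continuous, and strictly increasing in first-order dominance.

If the process is impartial, taking $F=G=\delta_x$ in (2) shows that $u_{ab}=u_{ba}$ for $0<y<1$, and hence for $y=0$. Consequently,
$$I(\lambda G+(1-\lambda)F\,|\,F)=\lambda\,I(G|F)\qquad\text{for all }\lambda\in[0,1]. \tag{3}$$

The next two lemmas show that the invasion rate governs the stochastic process. They are proved in the Appendix.

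**Lemma 1** *If $I(G|F)<0$, there is an initial state with $y_0>0$ such that, for every $T$,*
$$\liminf_{\theta\to0}\Pr\{y_t\le\tfrac12\text{ for all }t\le T/\theta\}\ge\tfrac12 .$$
*If the process is stable and impartial, the state can be chosen so that also $\liminf_{\theta\to0}\Pr\{y_t\to0\}\ge\frac12$.*

**Lemma 2** *If $I(G|F)>0$, then for every initial state with $y_0=\frac12$ there is $\varepsilon>0$ such that, for every $T$,*
$$\lim_{\theta\to0}\Pr\{y_t>\varepsilon\text{ for all }t\le T/\theta\}=1 .$$
*If the process is stable, $T/\theta$ can be replaced by $e^{\gamma/\theta}$ for some $\gamma>0$.*

It follows that a learned preference can be read from invasion rates.

**Lemma 3** *Suppose a regular process learns $\succsim$ on $X$, and $F$ is not extreme. Then $I(G|F)$ is positive, zero or negative according as $G\succ F$, $G\sim F$ or $G\prec F$.*

**Proof.** If $G\succ F$ then $q=y$, and if $G\prec F$ then $q=1-y$. Hence (L2) and Lemmas 1 and 2 give
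$$G\succ F\ \Rightarrow\ I(G|F)\ge0,\qquad\qquad G\prec F\ \Rightarrow\ I(G|F)\le0. \tag{4}$$
Let $G^-=(1-\varepsilon)G+\varepsilon\delta_{x_{\min}}$ and $G^+=(1-\varepsilon)G+\varepsilon\delta_{x_{\max}}$. If $G\succ F$, then $G$ strictly dominates $G^-$, and $G^-\succ F$ for small $\varepsilon$. Thus $I(G|F)>I(G^-|F)\ge0$. The case $G\prec F$ is symmetric. If $G\sim F$, then $G$ is not extreme, so $G^+\succ F\succ G^-$. Applying (4) and letting $\varepsilon\to0$ gives $I(G|F)=0$. ■

All our sufficiency results use one construction. We embed $\Delta(X)$ in $L^2(X)$ through distribution functions. Its image is compact and convex, and carries the weak topology. Let $k:X\times[0,1]\times\Delta(X)\to(0,1)$ be continuous and strictly increasing in its first argument.

The memory consists of an aspiration level $v\in[0,1]$ and a record $\nu_a\in\Delta(X)$ for each action. If $a$ is chosen and pays $x$, the slow version computes $k=k(x,v,\nu_a)$ and sets
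$$p'=p+\theta k\,(e_a-p),\qquad v'=v+\theta(k-v),\qquad \nu_a'=\nu_a+\theta(\delta_x-\nu_a). \tag{5}$$
The other records are unchanged. This is the rule of Cross (1973) with reinforcement $k$, and $v$ is a running average of reinforcements. Let
$$\ell(F,v,\nu):=\int k(x,v,\nu)\,dF(x)-v .$$

**Lemma 4** *Let $V:\Delta(X)\to(0,1)$ be a continuous representation of $\succsim$. Suppose that*

*(P1) $\ell(F,v,\nu)>0$ for all $\nu$ whenever $v<V(F)$, and*

*(P2) $\ell(F,v,F)<0$ whenever $v>V(F)$.*

*Then the process (5) is regular and stable, and it learns $\succsim$ on $X$.*

The proof is in the Appendix. By (P1), an action that is better than the aspiration level is reinforced by more than $v$ on average, even when its record is wrong. Condition (P2) is needed only for correct records, because an action that keeps being chosen has its record corrected.

### 3.2 Convergence to betweenness preferences

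If $k$ does not depend on $\nu$, the records in (5) can be discarded. We call the result an *aspiration process*. Its memory is the single number $v$. It is impartial, because a given payoff yields the same reinforcement whichever action produced it.

**Proposition 1** *For a preference $\succsim$, the following statements are equivalent.*

*(i) $\succsim$ satisfies betweenness.*

*(ii) On every payoff range, some regular, first-order monotone process learns $\succsim$.*

*(iii) On every payoff range, some regular aspiration process learns $\succsim$.*

*They remain equivalent if $\succsim$ is required to be risk averse in (i) and the processes are required to be monotonically risk averse in (ii) and (iii).*

**Proof.** Clearly (iii) implies (ii).

*Necessity.* Assume (ii) and fix $X$. By Lemma 3 and (3), for every non-extreme $F$, every $G$ and every $\lambda\in(0,1)$, the mixture $\lambda G+(1-\lambda)F$ is ranked against $F$ as $G$ is. For extreme $F$ this follows from strict monotonicity. Applying the statement with both orders of $F$ and $G$ gives betweenness on $\Delta(X)$.

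Suppose the process is also monotonically risk averse, and let $G\neq F$ be a mean preserving spread of $F$. Then $F$ is not extreme. Since $u_{ab}=u_{ba}$ is concave in $x$, we have $I(G|F)\le0$, and Lemma 3 gives $F\succsim G$.

*Sufficiency.* Assume (i), and choose a payoff range $[x^-,x^+]$ whose interior contains $X$. We use the theorem of Dekel (1986), as restated for money lotteries by Cerreia-Vioglio, Dillenberger and Ortoleva (2020). It provides a continuous representation $V:\Delta([x^-,x^+])\to[0,1]$ and a function $\kappa(x,v)$ with the following properties:

- For $v\in(0,1)$, $\kappa$ is continuous in each argument and strictly increasing in $x$.
- $\kappa(x^-,v)=0$ and $\kappa(x^+,v)=1$.
- $V(F)$ is the unique solution $v$ of $\int\kappa(x,v)\,dF=v$.

Fix $v\in(0,1)$. The affine function $F\mapsto\int\kappa(x,v)\,dF-v$ vanishes exactly on $\{V=v\}$. The sets $\{V>v\}$ and $\{V<v\}$ are convex and contain $\delta_{x^+}$ and $\delta_{x^-}$, respectively. Hence this function has the sign of $V(F)-v$.

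Let $\hat v$ be the point nearest to $v$ in the compact interval $V(\Delta(X))\subset(0,1)$. For $x\in X$ put $k(x,v)=\kappa(x,\hat v)$. This function takes values in $(0,1)$, and it is jointly continuous because it is separately continuous and monotone in $x$.

If $v<V(F)$, then $v\le\hat v\le V(F)$ with at least one strict inequality. Therefore $\int k(x,v)\,dF\ge\hat v\ge v$, again with at least one strict inequality. This is (P1), and (P2) is symmetric. By Lemma 4 the aspiration process learns $\succsim$. It is stable, with $W=(v-V(F))^2$.

Finally, let $\succsim$ be risk averse, and take $v\in(0,1)$ and $x=\lambda x'+(1-\lambda)x''$ with $x',x''\in X$. For small $\varepsilon>0$ there is a lottery $H$ on $\{x^-,x^+\}$ with $V(\varepsilon\delta_x+(1-\varepsilon)H)=v$. Spreading $x$ into $x'$ and $x''$ cannot raise $V$. Hence
$$\lambda\kappa(x',v)+(1-\lambda)\kappa(x'',v)\le\kappa(x,v).$$
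Thus $k$ is concave in $x$ and the process is monotonically risk averse. ■

The necessity argument applies to each payoff range separately. The larger range is used only for sufficiency, because $\kappa$ may degenerate at $v=0$ and $v=1$.

### 3.3 Expected utility and convexity

We now remove first the memory and then the requirement of first-order monotonicity.

**Proposition 2** *A preference is learned on $X$ by a regular memoryless process if and only if it has an expected utility representation on $\Delta(X)$.*

**Proof.** *Necessity.* Without memory, $I(G|F)=\int u_{ba}\,dG-\int u_{ab}\,dF$ for two fixed functions of $x$. For non-extreme $F$, Lemma 3 gives $I(F|F)=0$, so $I(G|F)=\int u_{ba}\,d(G-F)$. By Lemma 3 again, and by strict monotonicity when $F$ is extreme, $u_{ba}$ is a Bernoulli function for $\succsim$.

*Sufficiency.* The Bernoulli function $u$ is continuous and strictly increasing, and can be normalized to take values in $(0,1)$. Apply Lemma 4 with $k=u(x)$ and $V(F)=\int u\,dF$. The memory does not affect $p$ and can be discarded. ■

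We say that $\succsim$ has *continuous supporting utilities* on $X$ if there is a continuous function $w:X\times\Delta(X)\to\mathbb R$, strictly increasing in $x$, such that
$$G\succ H\quad\Rightarrow\quad\int w(x,H)\,dG(x)>\int w(x,H)\,dH(x).$$
This holds for a convex preference with a differentiable representation whose local utility functions are jointly continuous and strictly increasing in money.

**Proposition 3** *If a regular process learns $\succsim$ on $X$, then $\succsim$ is convex on $\Delta(X)$. Conversely, every convex preference with continuous supporting utilities on $X$ is learned on $X$ by a regular process.*

**Proof.** *Necessity.* For non-extreme $F$, Lemma 3 gives $\{G:G\succsim F\}=\{G:I(G|F)\ge0\}$. This set is convex because $I(\cdot|F)$ is concave. The upper contour set of an extreme lottery is a singleton or all of $\Delta(X)$.

*Sufficiency.* Take a continuous representation $V$ with range $[\frac13,\frac23]$, and scale $w$ so that $|w|<\frac16$. Let $\hat v$ be the point of $[\frac13,\frac23]$ nearest to $v$. Consider the two segments that join $\delta_{x_{\min}}$ to $\nu$ and $\nu$ to $\delta_{x_{\max}}$. By strict monotonicity they contain exactly one lottery $H=H(v,\nu)$ with $V(H)=\hat v$. The map $H$ has a closed graph and is therefore continuous. Set
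$$k(x,v,\nu)=\hat v+w(x,H)-\int w(x',H)\,dH(x').$$
Then $\ell(F,v,\nu)=\hat v-v+\int w(x,H)\,d(F-H)$.

Let $v<V(F)$. Either $\hat v=v$ and $F\succ H$, or $\hat v>v$ and $H=\delta_{x_{\min}}$. In both cases $\ell>0$, which is (P1). Now let $v>V(F)$ and $\nu=F$. Either $\hat v=v$ and $H$ strictly dominates $F$, or $\hat v<v$ and $H=\delta_{x_{\max}}$. In both cases $\ell<0$, which is (P2). Lemma 4 completes the proof. ■

This construction judges each action by a utility function fitted to its own record. Two actions with the same distribution may then be treated differently, which is what impartiality forbids.

### 3.4 Learning without a deadline

Our last result uses only the criterion of OS.

**Proposition 4** *Suppose that a regular process is stable and first-order monotone, and satisfies (L1) for $\succsim$ in every environment on $X$ and from every state with $q_0>0$.*

*(i) Then $\succsim$ is convex on $\Delta(X)$. If the process is memoryless, $\succsim$ has an expected utility representation there.*

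*(ii) If $\succsim$ violates betweenness on $\Delta(X)$, there are an environment, an initial state with $q_0=\frac12$, and $\varepsilon,\gamma>0$ such that $\Pr\{\tau_\varepsilon>e^{\gamma/\theta}\}\to1$ as $\theta\to0$.*

**Proof.** The last statement of Lemma 1 gives the first implication in (4). As in Lemma 3, it follows that $G\succ F$ implies $I(G|F)>0$.

(i) Suppose a mixture $H$ of $G_1$ and $G_2$ were strictly worse than both. Concavity would give $I(H|H)>0$, contrary to (3). Hence $\succsim$ is convex.

Without memory, $I(G|F)=\int u\,d(G-F)$ for a fixed $u$, so strict preference implies strictly higher expected utility. Perturbing toward $\delta_{x_{\max}}$ then shows that indifferent lotteries have equal expected utility.

(ii) The proof of necessity in Proposition 1 used only (3) and (4). Hence the second implication in (4) fails for some $F$ and $G$. Lemma 2 applies to this pair. ■

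## 4 Examples

**Example 1** *[Classical models]* The rule of Cross (1973), the fractional adjustment rule over gains of March (1996), and the normalized Roth–Erev rule in OS are regular and memoryless. Their functions $u_{ab}$ are $x$, $1-(1-\sigma)^x$ and $x/(\bar S+x)$, where $\sigma\in(0,1)$ and $\bar S>0$ are parameters. OS find that each leads to expected utility. By Proposition 2, no other regular functional form could learn anything else without memory.

**Example 2** *[Disappointment aversion]* Let $X\subset(0,1)$ and $\beta>0$, and consider the aspiration process with
$$k(x,v)=\min\Big\{x,\ v+\frac{x-v}{1+\beta}\Big\}.$$
This is a Cross learner who discounts the part of a payoff that exceeds her aspiration. Conditions (P1) and (P2) hold with $V(F)$ the solution $v$ of
$$\int(x-v)^+\,dF=(1+\beta)\int(v-x)^+\,dF .$$
The process is monotonically risk averse and learns the disappointment averse preference of Gul (1991) with linear utility. So the short run properties of OS are compatible with permanent violations of independence.

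**Example 3** *[Products of expected utilities]* Let $V(F)=\int u_1\,dF\cdot\int u_2\,dF$, where $u_1$ and $u_2$ are positive, continuous, strictly increasing and not affinely related on $X$. Since $\log V$ is concave, $w(x,H)=\sum_i u_i(x)/\int u_i\,dH$ gives continuous supporting utilities. Mixing two indifferent lotteries with different values of $\int u_1\,dF$ strictly raises $V$. Hence this preference is learned by a regular process, but by none that is first-order monotone.

**Example 4** *[Mean and variance]* Let $V(F)=\mu_F-c\operatorname{Var}(F)$, where $\mu_F$ is the mean, $Y$ is bounded, and $c>0$ is small enough for monotonicity. A nondegenerate lottery $F$ and its certainty equivalent $G$ have different means. Their even mixture is worse than both, by $c(\mu_F-\mu_G)^2/4$. By Proposition 3, no regular process learns this preference. This includes processes that track the first two moments of every action.

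**Example 5** *[Probability weighting]* Let $V(F)=\int\omega(1-F(x))\,du(x)$ on $\Delta(X)$, with $u$ and $\omega$ continuous and strictly increasing, $\omega(0)=0$ and $\omega(1)=1$. This rank-dependent preference is convex only if $\omega$ is concave (Wakker, 1994). Hence no regular process learns it when $\omega$ has the inverse-S shape. Risk aversion requires $\omega$ to be convex (Chew, Karni and Safra, 1987; Schmidt and Zank, 2008). Therefore the only risk averse rank-dependent preferences that regular processes learn are expected utility preferences.

## 5 Discussion

Invasion rates are informative even when a process learns no preference. Suppose the process is impartial and $\mathcal M(F)=\{\mu\}$, and define $u(x|F)=\int u_{ab}((e_a,z),x)\,d\mu(z)$. Then $I(G|F)<0$ says that $F$ is strictly better than $G$ when $F$ serves as the reference lottery. This is a strict form of the personal equilibrium condition of Kőszegi and Rabin (2006). Betweenness is the restriction that results when all these local comparisons agree with a single ranking.

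Our impossibility results rely on the non-shrinking condition and on the slowing of memory. Together they imply that an action whose probability is small and falling is abandoned before it can change the memory appreciably. We make no claim about individuals who keep experimenting at a slowly declining rate, or who react strongly to a few observations of a rarely chosen action. Nor do we cover memories that are neither stable nor smooth.

Two gaps remain within our framework. Proposition 3 does not settle which convex preferences without continuous supporting utilities can be learned. Proposition 4 does not settle whether a stable, first-order monotone process can in fact go beyond betweenness when it is given exponential time.

## 6 Appendix

Throughout, $\theta$ is small, and constants do not depend on $\theta$. Note that any sum of choice probabilities changes by at most $\theta$ per period, and that $\|\Delta z\|\le\theta\operatorname{diam}M$. We begin with an auxiliary lemma.

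**Lemma 5** *Let $q$ be the total probability of some set of actions, let $\chi$ be Lipschitz on $M$, and put $\Psi=\log q+\chi(z)$. Suppose there are $r,c>0$ such that, for every $\eta>0$ and all sufficiently small $\theta$, $E[\Delta\Psi\mid s]\ge c\theta$ at every reachable state with $\eta\le q\le r$. If $q_0>0$, there are $\eta,\gamma>0$ such that $\Pr\{q_t>\eta\text{ for all }t\le e^{\gamma/\theta}\}\to1$.*

**Proof.** Reduce $r$ so that $r<q_0$, and put $\eta=r\exp(-2-\max\chi+\min\chi)$. In the strip $\eta<q\le r$ we have $|\Delta\Psi|\le C\theta$ for some $C\ge c$. Let $\beta=c/C^2$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
$$E\big[e^{-\beta\Delta\Psi/\theta}\mid s\big]\le1-\beta c+\beta^2C^2=1 .$$
Thus $e^{-\beta\Psi/\theta}$ is a supermartingale during each visit to the strip.

A visit from above starts with $q\ge r/e$, so it can end with $q\le\eta$ only if $\Psi$ falls by at least one. By the maximal inequality, this has probability at most $e^{-\beta/\theta}$. At most $e^{\gamma/\theta}$ visits start by period $e^{\gamma/\theta}$, so we may take $\gamma=\beta/2$. ■

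### Proof of Lemmas 1 and 2 for stable processes

For any function $W$ as in Definition 1, (2) gives
$$E[\Delta W\mid s]\le\theta\langle\nabla W(z),g(z)\rangle+C\theta(y+\theta). \tag{6}$$

*Lemma 1.* Choose $z^*\in Z_{a,F}$ with $R(0,z^*)<0$, and the corresponding $W$. By compactness there are $r\in(0,\frac12)$ and $c>0$ such that $(1-y)R(y,z)\le-c$ whenever $y+W(z)\le r$. Let $\sigma$ be the first period in which $y+W>r$, and put $\Phi=W+(1+C/c)y$. Before $\sigma$, (2) and (6) give
$$E[\Delta y\mid s]\le-c\theta y,\qquad E[\Delta\Phi\mid s]\le C\theta^2 .$$

Start from $(y_0,z^*)$ with $y_0>0$ and $\Phi_0\le r/2$, and let $n=\lceil3\log(1/\theta)/(c\theta)\rceil$. Since $\Phi\ge0$ and $\Phi_\sigma>r$,
$$\Pr\{\sigma\le n\}\le(\Phi_0+Cn\theta^2)/r\le\tfrac12+o(1).$$
As $n>T/\theta$ for small $\theta$, the first statement follows. Moreover, $E[y_n;\sigma>n]\le(1-c\theta)^n\le\theta^3$. Hence $y_n\le\theta^2$ with probability at least $\frac12-o(1)$.

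Now let the process be impartial. At $y=0$ we have $u_{ab}=u_{ba}=L_b(s,b,x)\ge0$. Also $F\ne\delta_{x_{\min}}$, because $R(0,z^*)<0$. Therefore $\int u_{ab}\,dF>0$ at $y=0$, for every memory. By compactness there are $r',c'>0$ such that $\int u_{ab}\,dF\ge c'$ whenever $y\le r'$.

Restart the clock at a state with $y\le\theta^2$. Let $\mathcal E_t$ be the event that $y_j\le r'$ for all $j\le t$ and that $b$ is not chosen before period $t$. Then $E[y_t;\mathcal E_t]\le(1-c'\theta)^t\theta^2$.

The event $\mathcal E_t\setminus\mathcal E_{t+1}$ requires either that $b$ is chosen, or that $a$ is chosen and $y_{t+1}>r'$. By Markov's inequality its probability is at most $(1+1/r')E[y_t;\mathcal E_t]$. Summing over $t$, the event $\bigcap_t\mathcal E_t$ has probability $1-O(\theta)$. On this event $\sum_ty_t<\infty$ almost surely, so $y_t\to0$.

*Lemma 2.* Take the function $W$ of any point of $Z_{a,F}$. The continuous function $-\langle\nabla W,g\rangle$ is nonnegative and vanishes only on $Z_{a,F}$, where $R(0,z)>0$. By compactness there are $K,c>0$ such that
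$$R(0,z)-K\langle\nabla W(z),g(z)\rangle\ge3c\qquad\text{for all }z\in M .$$
For $y\ge\eta$, (2) gives $E[\Delta\log y\mid s]\ge\theta(1-y)R(y,z)-C_\eta\theta^2$. Together with (6), this shows that there is $r>0$, independent of $\eta$, such that $\Psi=\log y-KW$ has expected change at least $2c\theta-C'_\eta\theta^2$ whenever $\eta\le y\le r$. Apply Lemma 5. ■

### Proof of Lemmas 1 and 2 for smooth processes

The expected change in $(y,z)$, divided by $\theta$, is a $C^2$ vector field on a neighborhood of $[0,1]\times M$. Its solutions $s(\cdot)$ do not leave $[0,1]\times M$. They satisfy $\dot y=y(1-y)R(y,z)$, and they satisfy $\dot z=g(z)$ when $y=0$. By the inequalities of Doob and Gronwall,
$$\max_{t\le T/\theta}\|s_t-s(\theta t)\|\to0$$
in probability for each $T$ (see Norman, 1972). It therefore suffices to study these solutions.

*Lemma 1.* We need a solution with $0<y(t)\le\frac14$ for all $t\ge0$. Multiply the vector field by a smooth cutoff that equals one near $[0,1]\times M$, and regard the result as a field on a large torus. Its time-one map $f$ is a $C^2$ diffeomorphism.

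We use two facts about such a map, which hold at almost every point for any invariant probability measure (Pesin, 1976; Ruelle, 1979).

(a) The tangent space is a direct sum of subspaces, each with an exponent $\lambda_i$, such that $n^{-1}\log\|Df^n\xi\|\to\lambda_i$ as $n\to\pm\infty$ for every nonzero $\xi$ in that subspace.

(b) Through the point passes a $C^1$ disc, tangent there to the sum of the subspaces with negative exponents. The forward orbits of all points of the disc are asymptotic to the orbit of the given point.

The minimum that defines $I(G|F)$ is attained at an extreme point $\mu$ of $\mathcal M(F)$, which is ergodic. Every solution of $\dot z=g(z)$ approaches the convex hull of the range of $m$, so $\mu$ is supported in the interior of $M$. We view $\mu$ as a measure on $\{y=0\}$.

Along an orbit in $\{y=0\}$, the derivative $Df^n$ multiplies the $y$-coordinate of every tangent vector by $\exp\int_0^nR(0,z(t))\,dt$. By the ergodic theorem, at $\mu$-almost every point this factor is $\exp(nI(G|F)+o(|n|))$ as $n\to-\infty$. Fix such a point at which (a) and (b) also hold.

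Some subspace in (a) contains a vector $\xi$ with nonzero $y$-coordinate. The norm of $Df^n\xi$ is at least the absolute value of its $y$-coordinate. Letting $n\to-\infty$ gives $\lambda_i\le I(G|F)<0$.

Hence the disc in (b) is transversal to $\{y=0\}$, and contains a point with $0<y<1$ and $z\in M$. The solution from this point has $y(t)>0$ and $y(t)\to0$. A sufficiently late point on it is the required initial state.

*Lemma 2.* There is $T_0>0$ such that $\int_0^{T_0}R(0,z(t))\,dt>0$ for every solution of $\dot z=g(z)$ in $M$. Otherwise there would be arbitrarily long solutions with nonpositive averages. Their occupation measures would accumulate at an invariant measure $\mu$ with $\int R(0,z)\,d\mu\le0$, contrary to $I(G|F)>0$.

By compactness and continuous dependence on initial conditions, there is $\eta\in(0,\frac12)$ such that $y(T_0)\ge y(0)$ whenever $y(0)\le\eta$. Also $|\dot y|\le Cy$. Starting from $y(0)=\frac12$, induction gives $y(nT_0)\ge\eta e^{-CT_0}$ for all $n$. Hence $y(t)\ge\eta e^{-2CT_0}$ for all $t$, and we take $\varepsilon$ to be half of this bound. ■

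### Proof of Lemma 4

Conditions (i) and (ii) of Definition 1 hold, with $u_{ab}(s,x)=k(x,v,\nu_a)$.

*Step 1: Stability.* Fix $a$ and $F$. The $v$-component of $g_{a,F}$ is $\ell(F,v,\nu_a)$, its $\nu_a$-component is $F-\nu_a$, and its other components are zero. By (P1), (P2) and continuity, $Z_{a,F}=\{v=V(F),\ \nu_a=F\}$.

Let $\rho(v)$ be the distance from $(v,F)$ to the closed set $\{(v',\nu):\ell(F,v',\nu)\ge0\}$. It is Lipschitz, zero at $V(F)$, and positive above $V(F)$. Define $\psi$ by $\psi(V(F))=0$, with $\psi'(v)=v-V(F)$ below $V(F)$ and $\psi'(v)=\rho(v)^2$ above it. For $z^*\in Z_{a,F}$, put $W=\psi(v)+\sum_b\|\nu_b-\nu_b^*\|^2$. Then
$$\langle\nabla W,g_{a,F}\rangle=\psi'(v)\,\ell(F,v,\nu_a)-2\|\nu_a-F\|^2 .$$

If $v=V(F)$, this is negative off $Z_{a,F}$. If $v\ne V(F)$, the first term is negative unless $v>V(F)$ and $\ell\ge0$. In that case $\nu_a\ne F$, and the first term is at most $\rho(v)^2\le\|\nu_a-F\|^2$. Hence the process is stable.

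*Step 2: A function that increases in expectation.* Fix an environment in which $B=A\setminus A^*$ is nonempty, since otherwise there is nothing to prove. Put
$$y=1-q,\qquad V^*=\max_aV(F_a),\qquad \ell_a=\ell(F_a,v,\nu_a),\qquad d_a=\|\nu_a-F_a\|^2 .$$
Let $\ell_*$, $\ell_B$ and $\bar\ell$ be the $p$-weighted averages of $\ell_a$ over $A^*$, $B$ and $A$, with $\ell_B=0$ if $y=0$. Let $D=\sum_ap_ad_a$. From (5),
$$E[\Delta q\mid s]=\theta qy(\ell_*-\ell_B),\qquad E[\Delta v\mid s]=\theta\bar\ell,\qquad E[\Delta d_a\mid s]=-2\theta p_ad_a+O(\theta^2).$$

Consider $\Psi=\log q+\phi(v)-K\sum_ad_a$, where $\phi'$ is Lipschitz. On $\{q\ge\eta\}$ its expected change is at least $\theta h-C_\eta\theta^2$, where
$$h=y(\ell_*-\ell_B)+\phi'(v)\bar\ell+2KD .$$
We shall choose $\phi$ and $K$ so that $h\ge cy$ for some $c>0$.

Take $v_0$ strictly between $\max_{b\in B}V(F_b)$ and $V^*$. By (P2) and compactness, there are $c_0,K_0>0$ such that $\ell_b\le-2c_0+K_0d_b$ for $b\in B$ and $v\ge v_0$. By (P1) and uniform continuity, there is $v_2\in(V^*,1)$ such that $\ell_*\ge-c_0$ for $v\le v_2$. Hence
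$$y(\ell_*-\ell_B)\ge c_0y-K_0D\qquad\text{for }v_0\le v\le v_2. \tag{7}$$
Take $v_1\in(V^*,v_2)$. By (P2) and compactness again, there are $c_1,K_1>0$ such that
$$\bar\ell\le-c_1+K_1D\qquad\text{for }v\ge v_1. \tag{8}$$

Put $N=3/c_1$ and $K=K_0+NK_1$. Let $\phi'$ equal $1$ on $[0,v_0]$, $0$ on $[V^*,v_1]$ and $-N$ on $[v_2,1]$, and interpolate linearly in between. There are three cases.

- Let $v\le V^*$. Since $\bar\ell=\ell_*-y(\ell_*-\ell_B)$, (7) gives $h\ge\phi'\ell_*+(1-\phi')c_0y$. Here $\ell_*\ge0$ by (P1). Where $\phi'\ge\frac12$, $v$ is bounded away from $V^*$, so $\ell_*$ is bounded away from zero. Elsewhere $h\ge c_0y/2$.
- Let $V^*\le v\le v_2$. By (8), $\phi'\bar\ell\ge-NK_1D$, so (7) gives $h\ge c_0y$.
- Let $v\ge v_2$. Since $|\ell_a|\le1$, (8) gives $h\ge-2+Nc_1=1$.

We have shown that, for every $\eta>0$ and all small $\theta$,
$$E[\Delta\Psi\mid s]\ge c\theta y-C_\eta\theta^2\qquad\text{whenever }q\ge\eta, \tag{9}$$
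where $c$ does not depend on $\eta$ and we may take $C_\eta\ge1$.

*Step 3: Condition (L2).* By (9), Lemma 5 applies with $r=\frac12$. So there are $\eta,\gamma>0$ such that the first period $\sigma$ in which $q\le\eta$ satisfies
$$\Pr\{\sigma>e^{\gamma/\theta}\}\to1. \tag{10}$$
Before $\sigma\wedge\tau_\varepsilon$, the expected change in $\Psi$ is at least $c\varepsilon\theta/2$. As $\Psi$ is bounded on $\{q\ge\eta/2\}$, optional stopping gives $E[\sigma\wedge\tau_\varepsilon]\le C/(\varepsilon\theta)$. Markov's inequality and (10) yield (L2).

*Step 4: Condition (L1).* Let $k_0=\min k>0$. Each choice from $A^*$ multiplies $y$ by at most $1-k_0\theta$. So, from a state with $y\le\frac12$, the probability that no action in $B$ is ever chosen again is at least
$$\prod_{t\ge0}\big(1-y(1-k_0\theta)^t\big)\ge\exp\Big(-\frac{2y}{k_0\theta}\Big). \tag{11}$$
In that event $q_t\to1$.

Put $C_1=2C_\eta/c$. While $q>\eta$ and $y>C_1\theta$, the expected change in $\Psi$ is at least $\theta^2$ by (9). Hence there is $C_2$ such that, from any state with $q>\eta$, the process reaches $\{y\le C_1\theta\}\cup\{q\le\eta\}$ within $C_2\theta^{-2}$ periods with probability at least $\frac12$. From $\{y\le C_1\theta\}$, (11) shows that $y$ falls below $\theta^2$ within a further $\theta^{-2}$ periods with probability at least $e^{-2C_1/k_0}$.

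Let $\sigma'$ be the first period in which $y\le\theta^2$. By the Markov property, $E[\sigma\wedge\sigma']=O(\theta^{-2})$. Together with (10), this gives $\Pr\{\sigma'<\infty\}\to1$. Applying (11) in period $\sigma'$,
$$\Pr\{q_t\to1\}\ge\Pr\{\sigma'<\infty\}\,e^{-2\theta/k_0}\to1 .\qquad■$$
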